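# Termination of the Trading Auction for Consensus via a Profit Ceiling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trading auction for consensus (TACo) of Im, Fotiadis, Delahaye, Topcu, and Fridovich-Keil lets self-interested agents settle on one of finitely many choices by trading a secondary asset. We give a short proof that it terminates. The setting is the original one: valuations are positive, costs are arbitrary, and agents select profit-maximizing choices in a fixed cyclic order. The proof rests on one inequality. With $m$ choices, once an agent lowers a profit by $q$ to the level $\theta$, none of its profits ever exceeds $\theta+mq$. Applied at each agent's first turn, this shows that the auction cycles. Applied at the lowest point of a cycle, it shows that the cycle is narrow. We recover the original bound on the steps spent within cycles whenever that bound is positive, which is necessary for it to hold. We also bound the length of the entire run in terms of the costs.

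## I. Introduction

Agents with conflicting preferences often have to adopt a single plan, as when aircraft must agree on an arrival order. TACo [1] resolves such conflicts through trade. Each agent in turn selects its most profitable choice and offers the others a payment for adopting it. Whenever the process repeats itself, the trading unit shrinks. The auction stops when every agent is nearly indifferent among the choices selected in the repeating part.

The main theorem of [1] states that this happens after finitely many steps. Its proof tracks the row sums of the profit matrix, bounds profits from below by row averages, and converts these into upper bounds. It then determines the selection counts in a cycle from the kernel of a graph Laplacian, and repeats the averaging argument on the selected choices.

We replace all of these steps with one lemma about a single agent, which we call the *profit ceiling*. The lemma uses neither averages nor selection counts, and it holds whatever the other agents select. It has three consequences:

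1. TACo terminates, for any costs, positive valuations, and tie-breaking rule (Theorem 1). This is [1, Theorem 3].
2. The number of steps within cycles obeys the bound of [1, Theorem 4] whenever that bound is positive (Theorem 2(a)).
3. The total number of steps, including those outside cycles, has an explicit bound that depends on the costs (Theorem 2(b)).

The proofs are in the Appendix and use no outside results.

## II. Related Work

The only earlier termination proof for TACo that we know of is the one in [1]. Later work on negotiation with oversight [2] and on decentralized air traffic management [3] quotes that guarantee. We keep the outline of [1]: a cycle occurs, its width is proportional to the trading unit, and the unit tends to zero. The idea of counting states on a grid also comes from [1]. Our contribution is a common, shorter proof of the first two parts of the outline.

The profit ceiling is motivated by *cup games*, in which an adversary pours water into cups and a player removes water from the fullest one. Dietz and Sleator [4] and Adler et al. [5] proved logarithmic bounds on the water level in versions of this game, using a family of invariants. Measuring only the water above a fixed level, and treating separately the case in which the fullest cup is nearly empty, are both established devices; see Bender, Farach-Colton, and Kuszmaul [6]. We observe that the parts of one agent's profits above a fixed level form such a game. A crude bound on the total water then suffices, and we claim no novelty for that bound as a fact about cup games.

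Boundedness also leads to periodicity in the hunger game of Li and Propp [7]. Huang and Tian [8] study its periodic orbits at the points where the largest coordinate is smallest, an extremal choice similar to the one in our Corollary 2.

## III. Trading Auction for Consensus

### A. Elements of TACo

There are $n\ge2$ agents and $m\ge1$ choices. (With one agent nothing is traded, and the auction stops at its second step.) Agent $i$ has a valuation $b_i>0$ for the asset and a cost $\mathcal C_{ij}\in\mathbb R$ for choice $j$. Write $b_{\max}=\max_i b_i$. The public parameters are an initial trading unit $d_0>0$, a decrement factor $\gamma\in(0,1)$, and a tolerance $\varepsilon>0$.

The offer and pay matrices $\mathcal O$ and $\mathcal P$ of [1] affect the auction only through the *net transfer matrix* $X=\mathcal O-\mathcal P$, which starts at zero. The *profit* of agent $i$ for choice $j$ is

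$$
\mathcal J_{ij}=b_iX_{ij}-\mathcal C_{ij}. \tag{1}
$$

### B. Rules of the auction

Starting with $d=d_0$, the auction proceeds as follows.

1. **Selection.** The agents play in a fixed cyclic order, one per step. The playing agent $i$ selects a choice $j$ that maximizes $\mathcal J_{ij}$. Ties may be broken in any way.

2. **Trade.** The entry $X_{ij}$ falls by $(n-1)d$, and every other entry of column $j$ rises by $d$.

3. **Cycle detection.** The *state* after a step is the pair $(i,X)$. If this state is already on record, a cycle is detected, the record is cleared, and $d$ is replaced by $\gamma d$. In either case, the current state is then recorded.

4. **Termination.** The auction stops when a detected cycle passes the test (2) below. The outcome is a most frequent choice among the agents' latest selections, and transfers are settled for that choice.

By Rule 2, every column of $X$ always sums to zero. We call the steps played with the unit $d_r=d_0\gamma^r$ *phase* $r$.

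**Definition 1 (Cycle and active choices).** Suppose that the state after step $t$ matches the recorded state after step $s$. The *cycle* $\sigma$ consists of steps $s+1,\dots,t$. A choice is *active* if some agent selects it during $\sigma$. We write $U^i_\sigma$ and $L^i_\sigma$ for the largest and smallest values of $\mathcal J_{ij}$ over all active $j$ and all steps of $\sigma$.

The steps of a cycle lie in one phase. The states after these steps are distinct, since otherwise a cycle would have been detected earlier. The termination test is

$$
U^i_\sigma-L^i_\sigma<\varepsilon\qquad\text{for every agent } i. \tag{2}
$$

**Remark 1 (Form of the test).** Test (2) compares profits across all steps of the cycle, as the termination proof in [1] does. One may instead compare them at a single step, or accept every cycle with only one active choice. Our results cover these variants, because we use only that (2) is sufficient for stopping.

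**Example 1 (A cycle with two active choices).** Let $n=3$, $m=2$, and $d_0=b_1=b_2=b_3=1$, with cost rows $(0,1)$, $(2,0)$, $(0,1)$. The table lists the profits after each step.

| Step | Agent | Choice | Row 1 | Row 2 | Row 3 |
|---|---|---|---|---|---|
| 0 | | | $(0,-1)$ | $(-2,0)$ | $(0,-1)$ |
| 1 | 1 | 1 | $(-2,-1)$ | $(-1,0)$ | $(1,-1)$ |
| 2 | 2 | 2 | $(-2,0)$ | $(-1,-2)$ | $(1,0)$ |
| 3 | 3 | 1 | $(-1,0)$ | $(0,-2)$ | $(-1,0)$ |
| 4 | 1 | 2 | $(-1,-2)$ | $(0,-1)$ | $(-1,1)$ |
| 5 | 2 | 1 | $(0,-2)$ | $(-2,-1)$ | $(0,1)$ |
| 6 | 3 | 2 | $(0,-1)$ | $(-2,0)$ | $(0,-1)$ |

Step 7 repeats step 1, so a cycle is detected. It has $U^i_\sigma-L^i_\sigma=2$ for every agent. If $\varepsilon\le2$, the auction continues with a smaller unit.

## IV. Termination Proof via the Profit Ceiling

We state the ceiling, apply it twice, and then let the trading unit shrink.

### A. The profit ceiling

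From the viewpoint of one agent, the auction is simple. On its own turn, its largest profit falls by some amount. Over the next $n-1$ steps, its profits rise by at most that amount in total. This alone prevents any profit from climbing far.

**Lemma 1 (Profit ceiling).** *Consider any sequence of steps that obeys Rules 1 and 2, from any initial matrix, with a positive, nonincreasing trading unit. Suppose that on one of its turns, played with unit $d$, agent $i$ lowers a profit to the value $\theta$. Then, from that step on,*

$$
\mathcal J_{ij}\le\theta+m(n-1)d\,b_i\qquad\text{for every choice } j. \tag{3}
$$

### B. Existence and width of cycles

Applied at each agent's first turn, the ceiling bounds $X$ from above. The zero column sums then bound it from below, so each phase has only finitely many possible states.

**Corollary 1 (Existence of cycles).** *Every phase that TACo enters ends with the detection of a cycle.*

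In a cycle, an agent's lowest active profit is reached by a fall, and only the agent's own selection can cause a fall. The ceiling therefore applies with $\theta=L^i_\sigma$.

**Corollary 2 (Width of a cycle).** *Every cycle $\sigma$ played with unit $d$ satisfies*

$$
U^i_\sigma-L^i_\sigma\le m(n-1)d\,b_i\qquad\text{for every agent } i. \tag{4}
$$

These corollaries recover [1, Theorems 1 and 2], with $m$ in place of $m+1$ in the second.

### C. Finite termination and step bounds

Let $R$ be the least integer $r\ge0$ such that

$$
m(n-1)\,d_0\gamma^r\,b_{\max}<\varepsilon. \tag{5}
$$

It exists because $\gamma<1$.

**Theorem 1 (Termination).** *For any costs, positive valuations, and tie-breaking rule, TACo terminates after finitely many steps, having detected at most $R+1$ cycles.*

Counting states makes this quantitative. Define

$$
R_0=\left\lceil\log_\gamma\frac{\varepsilon}{(m+1)d_0(n-1)b_{\max}}\right\rceil,
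\qquad
B=m(n-1)d_0+\max_{i,j,l}\frac{\mathcal C_{ij}-\mathcal C_{il}}{b_i}.
$$

**Theorem 2 (Step bounds).** *Under the same assumptions, the following hold.*

*(a) The number of steps within cycles is at most*

$$
(R+1)\,n\,\big(m(n-1)+1\big)^{(n-1)m}. \tag{6}
$$

*If $R_0\ge1$, this is at most*

$$
R_0\,n\,\big((m+1)(n-1)\big)^{nm}. \tag{7}
$$

*(b) The total number of steps is at most*

$$
(R+1)\left[1+n\left(1+\frac{nB}{d_0\gamma^R}\right)^{(n-1)m}\right]. \tag{8}
$$

**Remark 2 (The condition $R_0\ge1$).** Expression (7) is the bound of [1, Theorem 4], where this condition is left implicit. It cannot be dropped: if $R_0\le0$, then (7) is not positive, yet every run contains a cycle. Bounds (6) and (8) need no such condition.

**Remark 3 (Dependence on the costs).** Any bound on the total number of steps must involve the costs. Take $n=m=2$, $d_0=b_1=b_2=1$, and cost rows $(0,K)$ and $(K,0)$ for a positive integer $K$. Agent $i$ initially prefers choice $i$ by a margin of $K$. Each of the first $K$ steps reduces both margins by one, so no state repeats during these steps.

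## V. Conclusion

The termination of TACo follows from one inequality about one agent. It gives both the existence of cycles and the bound on their width, and it also bounds the steps that precede each cycle. The step bounds still come from counting states and are exponential in $(n-1)m$. Whether cycle lengths admit a bound polynomial in $n$ and $m$ is not addressed here.

## Appendix: Proofs of Main Results

**Proof of Lemma 1.** Put $q=(n-1)d\,b_i$. Call $\max(\mathcal J_{ij}-\theta,0)$ the *excess* of choice $j$, and let $E$ be the sum of the $m$ excesses. It suffices to show that $E$ stays at most $mq$. This holds just before the given turn, when the agent's largest profit is $\theta+q$.

Suppose that $E\le mq$ just before this or a later turn of agent $i$. On that turn its largest profit falls by some $q'\le q$. If the excess of the selected choice is at least $q'$, then $E$ falls by $q'$. Otherwise that excess becomes zero, and each of the other $m-1$ excesses is less than $q'$. In both cases $E\le mq-q'$ after the turn.

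Each of the next $n-1$ steps raises one profit of agent $i$ by at most $q'/(n-1)$. Hence $E\le mq$ up to the agent's next turn, and induction completes the proof. ∎

**Proof of Corollary 1.** Lemma 1, applied at each agent's first turn, bounds all profits from above throughout the run. By (1), the entries of $X$ are bounded above. Since the columns sum to zero, the entries are also bounded below. Within a phase they change by integer multiples of one unit, so only finitely many states are possible. A state must therefore repeat. ∎

**Proof of Corollary 2.** Repeat the steps of $\sigma$ forever with the same unit $d$. Since $\sigma$ returns to the state from which it started, the resulting periodic sequence obeys Rules 1 and 2.

Let $j$ be an active choice for which $\mathcal J_{ij}$ attains $L^i_\sigma$. Every selection of $j$ changes $\mathcal J_{ij}$, so this profit is periodic and not constant. At some step it therefore falls to its minimum $L^i_\sigma$, and that step must be a turn of agent $i$. By Lemma 1, all later profits of agent $i$ are at most $L^i_\sigma+m(n-1)d\,b_i$. By periodicity, $U^i_\sigma$ is one of them. ∎

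**Proof of Theorem 1.** By Corollary 1, the auction either stops before phase $R$ or detects a cycle in phase $R$. By (4) and (5), that cycle passes the test (2). ∎

**Proof of Theorem 2.** A state is determined by the playing agent and the first $n-1$ rows of $X$. Consider steps of one phase, with unit $d$, during which each entry of $X$ stays in an interval of length $w$. The number of distinct states after these steps is at most

$$
n\,(1+w/d)^{(n-1)m}. \tag{9}
$$

*(a)* During a cycle, the inactive columns of $X$ are constant. By (1) and (4), every other entry stays in an interval of length $w=m(n-1)d$. The states of a cycle are distinct, so (9) bounds its length. There are at most $R+1$ cycles, which gives (6).

If $R_0\ge1$, then $r=R_0$ satisfies (5), so $R+1\le2R_0$. Put $Q=(m+1)(n-1)$. Then $Q\ge m(n-1)+1\ge2$, and (6) is at most

$$
2R_0\,n\,Q^{(n-1)m}\le R_0\,n\,Q^{nm}.
$$

*(b)* Let $c_i=\min_l\mathcal C_{il}$. At most $n-1$ steps precede the first turn of agent $i$, so until then its profits are at most $-c_i+(n-1)d_0b_i$. That turn uses the unit $d_0$, because no state repeats in the first $n$ steps. It therefore lowers a profit to some $\theta\le-c_i$. By Lemma 1,

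$$
\mathcal J_{ij}\le-c_i+m(n-1)d_0b_i
$$

throughout the run. By (1), $X_{ij}\le B$, and the zero column sums give $X_{ij}\ge-(n-1)B$.

We may thus take $w=nB$ in (9). The states after all but the last step of a phase are distinct, so phase $r$ has at most $1+n(1+nB/d_r)^{(n-1)m}$ steps. Summing over $0\le r\le R$ and using $d_r\ge d_0\gamma^R$ gives (8). ∎
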